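# Flat-Spectrum Solutions That Survive Weight Decay: Cap Sets in the Semi-ring of Neural Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how high the order of a global solution can be if weight decay is to leave it in place. The setting is a 2-layer network with quadratic activation and $L_2$ loss, trained on an Abelian group of order $d$. The solutions seen in experiments use 4 or 6 hidden nodes per frequency, and earlier theory suggests that weight decay removes solutions of high order. We prove that, for large $d$ coprime to 6, the largest stable order per frequency lies between $\Omega(d^2/\log d)$ and $2d^2$.

The solutions behind the lower bound have a *flat spectrum*: every hidden node carries every nonzero frequency with the same amplitude. After a scalar shrinkage they are local minima of the regularized loss, at every larger width and for all polynomially small weight decay. They classify every input correctly, and gradient flow converges to such solutions from an open set of initializations. We compose them by ring multiplication from cap sets over $\mathbb F_3$. In contrast, the known order-6 Fourier solution (for odd $d\ge 11$) and the perfect memorization solution (for odd moduli $d\ge7$) are strict saddles.

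## 1 Introduction

A network can compute one function in many different ways, and regularization is often credited with selecting the simple ones. Modular addition is a standard test of this idea. Networks trained on it with weight decay eventually generalize (Power et al., 2022), and their hidden nodes concentrate on single Fourier frequencies (Nanda et al., 2023; Gromov, 2023). A common explanation is that weight decay moves the network from expensive circuits to cheap ones (Varma et al., 2023).

Tian (2024) gave this explanation an algebraic form. In his CoGS framework, 2-layer quadratic networks of all widths form a semi-ring, and global solutions are composed from partial ones. He constructs Fourier solutions with 4 or 6 nodes per frequency and a memorization solution with $d^2$. His Occam's razor theorem says that if one global solution is a ring multiple of another, then a zero-loss path joins them and weight decay prefers the lower order. The theorem does not address global solutions that have no such factor. This leaves a basic question: *how high can the order of a global solution be, if weight decay only shrinks it and does not change its shape?*

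We answer this question up to one logarithmic factor. Call such a solution **stable**. We show that:

1. A stable solution has at most $2d^2$ nodes per frequency (Theorem 1).
2. Except possibly for a few small $d$, neither the order-6 solution nor perfect memorization is stable (Theorem 2).
3. Stable solutions exist at every scale of order from $d^{3/2}$ to $d^2/\log d$, and all their nodes have a flat spectrum (Theorem 5).

Thus exact generalization and local optimality under weight decay, even taken together, imply neither low order nor any preference of a node for a frequency. The penalty at such a minimum can exceed that of the Fourier solution by a factor $d^{2/3-o(1)}$.

The construction replaces the factor $\mathbf 1+\mathbf u+\mathbf u^2$ of the order-6 solution by a product of many such factors, whose generators encode a cap set. Every symmetric cap gives a critical point. The main work is to find caps for which the network is so rigid that every direction that lowers the norm also damages the fit. We are not aware of an earlier example of an attracting, exactly generalizing solution of this task with a flat spectrum.

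## 2 Related Works

**Single-frequency features.** Morwani et al. (2023) prove that global maximizers of the $L_{2,3}$ margin have single-frequency nodes. Tian (2025) proves the same for all local maxima of a one-node energy. Kunin et al. (2025) and He et al. (2026a,b) derive single-frequency nodes from training dynamics at small scale. Our result shows that this conclusion does not extend to the generalizing local minima of the full regularized loss. Memana (2026) gives a counterexample to Fourier alignment for one neuron with a non-smooth activation. Our networks are smooth and solve the whole task.

**Loss landscapes.** Spurious local minima of tensor decomposition, with nonzero fitting error, are constructed by Wang et al. (2020) and Arjevani & Vinograd (2023). Ours are multiples of exact solutions and are suboptimal because of their norm. The preprint arXiv:2612.44264 studies the kernel of the Jacobian at a Fourier solution of modular addition in connection with weight decay.

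**Cap sets.** A cap picks out a diagonal subtensor of a group's addition tensor. This fact underlies the cap set bound and its extensions (Ellenberg & Gijswijt, 2017; Blasiak et al., 2017). Our caps start from the classical elliptic quadric (Bose, 1947). Like the triangle-free graphs of Alon (1994), they avoid one configuration while being pseudorandom in other respects. The rigidity property and its use for stability are what we add.

## 3 $L_2$ Loss with Weight Decay

**Problem Setup.** Let $G$ be an Abelian group of odd order $d$, written additively, and let $K=(d-1)/2$. Hidden node $j$ has weights $\mathbf w_{aj},\mathbf w_{bj},\mathbf w_{cj}\in\mathbb R^G$. With $P_1^\perp$ the zero-mean projection, the output and the regularized loss on the full table are

$$
\mathbf o(g_1,g_2)=\sum_j \mathbf w_{cj}\big(\mathbf w_{aj}(g_1)+\mathbf w_{bj}(g_2)\big)^2,
$$

$$
\ell_\lambda=\mathbb E_{g_1,g_2}\Big\|P_1^\perp\Big(\frac{\mathbf o}{2d}-\mathbf e_{g_1+g_2}\Big)\Big\|^2+\lambda\sum_{p,j}\|\mathbf w_{pj}\|^2 .
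$$

**Fourier coordinates.** Let $\phi_k$ be the characters of $G$. Write

$$\mathbf w_{aj}=\sum_k a_{kj}\phi_k,\qquad \mathbf w_{bj}=\sum_k b_{kj}\phi_k,\qquad \mathbf w_{cj}=\sum_k c_{kj}\bar\phi_k .$$

The array of coefficients is $\mathbf z=(z_{pkj})$, with $p\in\{a,b,c\}$ and $z_{p,-k,j}=\bar z_{pkj}$. Unlike Tian (2024), we allow $k=0$, so local minimality refers to *all* real weights. For $k\ne0$ put

$$
F_k(\mathbf z)=\tfrac12\sum_j c_{kj}\big(\mathbf w_{aj}(g_1)+\mathbf w_{bj}(g_2)\big)^2,\qquad F_k^\star=\phi_k(g_1+g_2),
$$

and let $\|F\|^2=\sum_{k\neq0}\mathbb E|F_k|^2$. Parseval's identity gives

$$
d\,\ell_\lambda(\mathbf z)=\|F(\mathbf z)-F^\star\|^2+\lambda d^2\|\mathbf z\|^2. \tag{1}
$$

A *global solution* is a $\mathbf z$ with $F(\mathbf z)=F^\star$.

**The semi-ring** (Tian, 2024). Consider networks whose coefficients at $k=0$ vanish. The *order* of a network is its number of nodes. The sum $\mathbf z+\mathbf z'$ concatenates nodes. The product $\mathbf z*\mathbf z'$ has one node for each pair of nodes, with coefficients multiplied entrywise. The identity $\mathbf 1$ is one node with all coefficients at $k\neq0$ equal to 1. The *sum potentials*

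$$
r_{ilk}=\sum_j a_{ij}b_{lj}c_{kj},\qquad r_{ailk}=\sum_j a_{ij}a_{lj}c_{kj},\qquad r_{bilk}=\sum_j b_{ij}b_{lj}c_{kj}
$$

respect both operations. Expanding the square in $F_k$ shows that $\mathbf z$ is a global solution if $r_{kkk}=1$ for all $k\ne0$ and all the other potentials vanish. For a perturbation $\delta$, the expression $\mathbf z+\delta$ will mean ordinary entrywise addition.

**Definition 1 (Stable and balanced solutions).** Let $\mathbf z$ be a global solution.

- It is *stable* if $\tau\mathbf z$ is a local minimum of $\ell_\lambda$ for some $\tau,\lambda>0$.
- It is *balanced*, with *per-frequency order* $m$, if its coefficients at $k=0$ vanish and the following holds for each $k\ne0$. Exactly $m$ nodes satisfy $|a_{kj}|=|b_{kj}|=|c_{kj}|=\beta$ and $a_{kj}b_{kj}c_{kj}=\beta^3$, where $\beta=m^{-1/3}$. The other nodes vanish at $k$.
- It is *flat* if it is balanced and $m$ equals its order.

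Given a balanced $\mathbf z$ and a perturbation $\delta$, write $\delta_{pkj}=z_{pkj}\xi_{pkj}$ wherever $z_{pkj}\neq0$. Let $\delta_{\rm off}$ collect the other entries of $\delta$, and put $\xi_{+kj}=\xi_{akj}+\xi_{bkj}+\xi_{ckj}$. Let $J$ be the derivative of $F$ at $\mathbf z$.

**Lemma 1 (Second variation).** *Let $\mathbf z$ be a global solution and $\tau,\lambda>0$. Then $\tau\mathbf z$ is a critical point of $\ell_\lambda$ if and only if $\mathbf z$ is balanced and*

$$\lambda d^2=\beta\tau(1-\tau^3). \tag{2}$$

*In that case the quadratic term of $d\,\ell_\lambda(\tau(\mathbf z+\delta))$ is $\tau^6\|J\delta\|^2+\lambda d^2\tau^2H(\delta)$, where*

$$
H(\delta)=\|\delta_{\rm off}\|^2+\beta^2\sum_{k,j}\Big(2\sum_p(\operatorname{Re}\xi_{pkj})^2-\operatorname{Re}(\xi_{+kj}^2)\Big)\ \ge\ -\|\delta\|^2. \tag{3}
$$

A balanced solution has $\|\mathbf z\|^2=3(d-1)m^{1/3}$. Its per-frequency order therefore determines its weight-decay penalty.

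## 4 Obstructions to Stability

By Lemma 1, a direction with $J\delta=0$ and $H(\delta)<0$ rules out stability for every $\lambda$.

**Theorem 1 (Upper bound on the order).** *Every stable solution is balanced and has per-frequency order $m\le2d^2$.*

Let $\omega=e^{2\pi\mathrm i/3}$. Two of the global solutions of Tian (2024) are balanced.

- The order-6 solution $\mathbf z_{F6}$ gives each pair $\pm k$ its own six nodes. Their coefficients at $k$ are $\beta\omega^t(y_a,y_b,y_c)$ and $\beta\omega^t(\nu y_a,-\nu y_b,-\bar\nu^2y_c)$ for $t=0,1,2$. Here $\nu$ and the $y_p$ are unimodular, may depend on $k$, and satisfy $y_ay_by_c=1$.
- The memorization solution $\mathbf z_M$ has nodes $(h_1,h_2)\in G^2$, with coefficients $\beta(\phi_k(h_1),\phi_k(h_2),\bar\phi_k(h_1+h_2))$.

**Theorem 2 (Both are saddles).** *There is a direction with $J\delta=0$ and $H(\delta)<0$ at $\mathbf z_{F6}$ when $d\ge11$, and at $\mathbf z_M$ when $G$ is cyclic and $d\ge7$.*

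The first statement is consistent with the experiments of Tian (2024), which show a pure order-6 solution at $d=7$ and mixtures at $d\ge23$. After Theorem 2, it is not obvious that any stable solution exists for large $d$.

## 5 Composing Flat Solutions

Let $V$ be a finite vector space over $\mathbb F_3$. A *symmetric cap* is a set $U=-U\subset V\setminus\{0\}$ such that, for $v,v'\in U$,

$$v+v'\in U\iff v=v'. \tag{4}$$

Equivalently, three elements of $U$ sum to zero only when they are all equal.

A *labelled cap* consists of a symmetric cap $U$, distinct elements $v_k\in U$, and unimodular numbers $\nu_k$. These are indexed by the nonzero frequencies and satisfy $v_{-k}=-v_k$ and $\nu_{-k}=\bar\nu_k$. We write $S=\{v_k\}$ and $\nu(v_k)=\nu_k$.

For each coordinate $t$ of $V$, let $\mathbf u_t$ be the single node with $a_k=b_k=c_k=\omega^{(v_k)_t}$. Let $\mathbf u_\nu$ be the single node with coefficients $(\nu_k,-\nu_k,-\bar\nu_k^2)$.

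**Lemma 2 (Cap solutions).** *For every labelled cap, the ring product*

$$
\mathbf z_{\rm cap}=q^{-1/3}\,(\mathbf 1+\mathbf u_\nu)*\prod_{t=1}^{\dim V}(\mathbf 1+\mathbf u_t+\mathbf u_t^2),\qquad q=2|V|, \tag{5}
$$

*is a flat global solution of order $q$.*

For $V=\mathbb F_3$ and one frequency pair, Eqn. 5 is the order-6 solution.

A Fourier transform over the *hidden nodes* splits the linearized equations $\delta r_{ilk}=0$ into one system for each $\sigma\in V$. Call $v\in S$ *$\sigma$-free* if $v-\sigma\in U$. By Eqn. 4, at most one pair of elements of $S$ then sums with $v$ to $\sigma$, which is too few to determine the unknowns at $v$. Rigidity asks that essentially all the other unknowns be determined.

**Definition 2 (Rigid cap).** A labelled cap is *rigid* if it has the following three properties.

- **(R1)** Let $\sigma\neq0$ and $\varepsilon\geq0$. Suppose $f_a,f_b,f_c:S\to\mathbb C^2$ satisfy
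$$\big|(1,\theta)\cdot\big(f_a(v)+f_b(v')+f_c(v'')\big)\big|\le\varepsilon,\qquad\theta=\nu(v)\nu(v')\bar\nu(v'')^2,$$
whenever $v+v'+v''=\sigma$. Then there are $\kappa_a,\kappa_b,\kappa_c\in\mathbb C^2$ with sum zero such that $|f_p(v)-\kappa_p|\le|V|\varepsilon$ for every $p$ and every $v$ that is not $\sigma$-free. There is one exception: for $p=c$ and $v=\sigma$, we only require $|(1,\bar\nu(\sigma)^2)\cdot(f_c(\sigma)-\kappa_c)|\le|V|\varepsilon$.
- **(R2)** For each $\sigma\ne0$, at most $|S|/400$ elements of $S$ are $\sigma$-free.
- **(R3)** For each $w\in V$,
$$\#\{(t,k):t\ne2k,\ v_t+v_k=w\}\ \ge\ 100\,\#\{k:v_{2k}+v_k=w\}.$$

The dot product in (R1) is bilinear.

**Theorem 3 (Rigid caps exist).** *There is an absolute constant $C_0$ with the following property. Suppose $d\ge C_0$ is coprime to 6, $n$ is a power of 3, and $C_0n^{3/2}\sqrt{\log n}\le d\le n^2$. Then there is a rigid labelled cap with $|V|=n^3$.*

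## 6 Stability under Gradient Dynamics

**Theorem 4 (Rigidity implies stability).** *There is an absolute constant $C_1$ with the following property. Let $d\ge C_1$, and let $\mathbf z_{\rm cap}$ come from a rigid cap with $|V|\le d^2$. Let $0<\lambda\le d^{-C_1}$, and let $\tau$ be the larger root of Eqn. 2 in $(0,1)$.*

*Then $\tau\mathbf z_{\rm cap}$, padded with any number of zero nodes, is a local minimum of $\ell_\lambda$. Gradient flow started in a neighborhood of it converges to a point $\tau\mathbf z'$, where $\mathbf z'$ is a flat global solution of the same order, padded in the same way.*

The cap property is used twice. First, it makes $\mathbf z_{\rm cap}$ a global solution. Second, the negative term in Eqn. 3 couples the modes $\sigma$ and $-\sigma$, and no element is free for both, because a cap contains no three-term progression. Theorems 3 and 4 together give the main result.

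**Theorem 5 (Stable flat solutions of high order).** *There is an absolute constant $C$ with the following property. Let $G$ be any Abelian group whose order $d\ge C$ is coprime to 6. For every $q=2\cdot27^s$, $s\in\mathbb N$, with*

$$2d^{3/2}\le q\le \frac{d^2}{C\log d},$$

*there is a flat global solution of order $q$ for which the conclusions of Theorem 4 hold whenever $0<\lambda\le d^{-C}$.*

**Corollary 1 (Largest stable order).** *For such $G$, the largest per-frequency order of a stable solution lies between $d^2/(27C\log d)$ and $2d^2$.*

*Remarks.* At these minima $P_1^\perp\mathbf o/2d$ equals $\tau^3$ times the centered target, so all $d^2$ inputs are classified correctly. Each frequency pair holds exactly a fraction $2/(d-1)$ of the squared norm of each active node. Gaussian initialization at width at least $q$ reaches such a minimum with positive probability. We do not claim that this probability is large.

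## 7 Conclusion and future work

The semi-ring of 2-layer networks contains global solutions that are almost as wide as a lookup table, show no Fourier sparsity, and are nevertheless stable under weight decay. An explanation of the Fourier features seen in training must therefore use more than local optimality, for example the initialization or the noise.

**The logarithm.** We have not closed the factor $\log d$ in Corollary 1. It comes from a union bound over $\sigma$, and an algebraic choice of $S$ might remove it.

**Smaller orders.** The bound of Ellenberg & Gijswijt (2017) forces $q=\Omega(d^{1.08})$ in Eqn. 5. We do not know whether stable flat solutions of order $o(d^{3/2})$ exist.

**Other minima.** Theorem 1 concerns minima that are multiples of global solutions. It does not bound the order of minima with other residuals. Our constants are also unoptimized, and we have run no experiments at practical values of $d$.

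## References

- P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems & Control Letters* 55, 2006.
- N. Alon. Explicit Ramsey graphs and orthonormal labelings. *Electron. J. Combin.* 1, 1994.
- Y. Arjevani and G. Vinograd. Symmetry & critical points for symmetric tensor decomposition problems. arXiv:2306.07886, 2023.
- J. Blasiak, T. Church, H. Cohn, J. Grochow, E. Naslund, W. Sawin and C. Umans. On cap sets and the group-theoretic approach to matrix multiplication. *Discrete Analysis*, 2017.
- R. C. Bose. Mathematical theory of the symmetrical factorial design. *Sankhyā* 8, 1947.
- J. Ellenberg and D. Gijswijt. On large subsets of $\mathbb F_q^n$ with no three-term arithmetic progression. *Ann. of Math.* 185, 2017.
- *Grokking on interpolation fibers: Kernel tracking and weight-decay clocks in deep nonlinear networks.* arXiv:2612.44264.
- A. Gromov. Grokking modular arithmetic. arXiv:2301.02679, 2023.
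- J. He, L. Wang, S. Chen and Z. Yang. On the mechanism and dynamics of modular addition: Fourier features, lottery ticket, and grokking. arXiv:2602.16849, 2026a.
- J. He, L. Wang, F. Zhang, S. Chen and Z. Yang. Neural networks provably learn spectral representations for group composition. arXiv:2606.02993, 2026b.
- D. Kunin et al. Alternating gradient flows: A theory of feature learning in two-layer neural networks. *NeurIPS*, 2025.
- G. N. Memana. A counterexample to Fourier alignment in single-neuron modular addition. arXiv:2608.04451, 2026.
- D. Morwani, B. Edelman, C.-A. Oncescu, R. Zhao and S. Kakade. Feature emergence via margin maximization: case studies in algebraic tasks. arXiv:2311.07568, 2023.
- N. Nanda, L. Chan, T. Lieberum, J. Smith and J. Steinhardt. Progress measures for grokking via mechanistic interpretability. *ICLR*, 2023.
- A. Power, Y. Burda, H. Edwards, I. Babuschkin and V. Misra. Grokking: Generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.
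- Y. Tian. Composing global solutions to reasoning tasks via algebraic objects in neural nets. arXiv:2410.01779, 2024.
- Y. Tian. Provable scaling laws of feature emergence from learning dynamics of grokking. arXiv:2509.21519, 2025.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
- V. Varma, R. Shah, Z. Kenton, J. Kramár and R. Kumar. Explaining grokking through circuit efficiency. arXiv:2309.02390, 2023.
- X. Wang, C. Wu, J. Lee, T. Ma and R. Ge. Beyond lazy training for over-parameterized tensor decomposition. arXiv:2010.11356, 2020.

## A Notation Table

| Symbol | Description |
|---|---|
| $d$, $K$ | Group order, and $(d-1)/2$ |
| $q$, $m$, $\beta$ | Order, per-frequency order, and $m^{-1/3}$ |
| $J$, $H$ | Derivative of $F$, and the quadratic form in Eqn. 3 |
| $\xi$, $\delta_{\rm off}$ | Relative perturbation of nonzero coefficients, and perturbation of zero coefficients |
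| $S\subset U\subset V$ | Labelled elements, symmetric cap, and ambient $\mathbb F_3$-space |
| $\sigma$ | Fourier mode over the hidden nodes |
| $n$ | Size of the field in Appendix E |

## B Second Variation and Obstructions (Proof)

**Proof of Lemma 1.** Let $T=\langle F,F^\star\rangle=\sum_{k\ne0}r_{kkk}$, which is real. Insert $\tau^3F-F^\star=\tau^3(F-F^\star)-(1-\tau^3)F^\star$ into Eqn. 1. For any $\mathbf y$ this gives

$$
d\,\ell_\lambda(\tau\mathbf y)=\tau^6\|F(\mathbf y)-F^\star\|^2-2\tau^3(1-\tau^3)T(\mathbf y)+\lambda d^2\tau^2\|\mathbf y\|^2+\text{const}.
$$

The first term has zero gradient at $\mathbf y=\mathbf z$. Since $\mathbf z\ne0$, criticality forces $\tau\ne1$. Define $\beta$ by Eqn. 2. Criticality then says that $\|\mathbf y\|^2-2T(\mathbf y)/\beta$ is stationary at $\mathbf z$. Equivalently, the coefficients at $k=0$ vanish and, for all $k\ne0$ and all $j$,

$$\beta\bar a=bc,\qquad\beta\bar b=ac,\qquad\beta\bar c=ab .$$

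It follows that $abc=\beta|a|^2=\beta|b|^2=\beta|c|^2$. Since $r_{kkk}=1$, we have $\beta>0$. Every nonzero triple has moduli $\beta$ and product $\beta^3$, so each frequency has $\beta^{-3}$ such triples. Conversely, balanced triples satisfy the displayed equations.

The quadratic term of $\|\mathbf y\|^2-2T(\mathbf y)/\beta$ at $\mathbf z$ is

$$\|\delta\|^2-2\beta^2\sum_{k,j}\operatorname{Re}(\xi_a\xi_b+\xi_b\xi_c+\xi_c\xi_a)\ \ge\ -\|\delta\|^2 .$$

The identity $|x|^2+\operatorname{Re}(x^2)=2(\operatorname{Re}x)^2$ turns this into Eqn. 3. ∎

**Proof of Theorem 1.** A stable solution is balanced by Lemma 1. Consider the perturbations with $\delta_{\rm off}=0$ and $\xi_a=\xi_b=\xi_c$ real. They form a real space of dimension $m(d-1)/2$, on which $H=-3\beta^2\sum\xi_a^2$ is negative definite. Stability forces $J$ to be injective on this space. Since $F_{-k}=\bar F_k$, the range of $J$ has real dimension at most $d^2(d-1)$. Hence $m\le 2d^2$. ∎

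**Proof of Theorem 2.** *The order-6 solution.* Fix $k$. On its six nodes set

$$\delta a_k=3\bar b_k,\qquad\delta b_k=3\bar a_k,\qquad\delta c_k=4\beta .$$

On all other nodes set $\delta c_k=-7\beta/(K-1)$. Use the conjugate values at $-k$.

Summed over the six nodes of any frequency, $\frac12(\mathbf w_a(g_1)+\mathbf w_b(g_2))^2$ is the constant $12\beta^2=2/\beta$. So $\delta c$ contributes $8-14$ to $\delta F_k$. The only nonzero potential with last index $k$ is $r_{kkk}=1$, so $\delta a$ and $\delta b$ each contribute the constant 3. Thus $J\delta=0$.

On the six nodes, $\xi_a=\xi_b=3c_k/\beta$ and $\xi_c=4\bar c_k/\beta$, and $c_k^2$ has mean zero. Eqn. 3 gives

$$H=12\beta^2\Big(18+16-48+\frac{49}{K-1}\Big),$$

which is negative for $K\ge5$.

*Memorization.* Let $\psi=\phi_{-1}(h_1)\phi_1(h_2)$. For real functions $f_p$ on $\mathbb Z_d$, take $\delta_{\rm off}=0$ and $\xi_{pk}=f_p(k)\psi+f_p(-k)\bar\psi$. By orthogonality of characters, all $\delta r_{ilk}$ vanish if

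$$f_a(k+1)+f_b(k-1)+f_c(k)=0\quad\text{for all }k. \tag{6}$$

The variations $\delta r_{ailk}$ and $\delta r_{bilk}$ vanish unless $(i+l,k)=\pm(2,1)$. They enter $F_k$ only through their sums over fixed $i+l$. So $J\delta=0$ requires just two further real linear conditions on $f$.

For $\vartheta=2\pi t/d$ with $t=1,2,3$, Eqn. 6 is solved by

$$f_c(k)=\cos k\vartheta,\qquad f_{a}(k),\,f_b(k)=\cos k\vartheta\mp\frac{1+2\cos\vartheta}{2\sin\vartheta}\sin k\vartheta .$$

Some nontrivial real combination of these three solutions meets the two further conditions. Since $d\ge7$, its $f_c$ is nonzero. It has mean zero, so it is nonzero at some $k\ne0$. For this combination, all three $\operatorname{Re}\xi_{pk}$ equal $2f_c(k)\operatorname{Re}\psi$, and $\xi_{+k}$ is real. Hence $H=-3\beta^2\sum(\operatorname{Re}\xi_c)^2<0$. ∎

## C Cap Solutions (Proof)

**Proof of Lemma 2.** On the product over $t$ in Eqn. 5, each of $r_{ilk}$, $r_{ailk}$ and $r_{bilk}$ equals $|V|\,\mathbb I(v_i+v_l+v_k=0)$. By Eqn. 4 this is $|V|\,\mathbb I(i=l=k)$. On $\mathbf 1+\mathbf u_\nu$ we have $r_{kkk}=2$ and $r_{akkk}=r_{bkkk}=0$. Potentials are multiplicative, so $\mathbf z_{\rm cap}$ is a global solution.

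Explicitly, the nodes are the pairs $j=(\chi,e)$, where $\chi$ is a character of $V$ and $e\in\{0,1\}$. With $\beta=q^{-1/3}$,

$$
(a_k,b_k,c_k)=\beta\chi(v_k)\cdot\begin{cases}(1,1,1)&e=0,\\ (\nu_k,-\nu_k,-\bar\nu_k^2)&e=1.\end{cases} \tag{7}
$$

This solution is flat. ∎

## D Rigidity Implies Stability (Proof)

We prove Theorem 4. Vary the $\nu_k$ in Eqn. 7, and multiply both lines by unimodular triples $(y_{ak},y_{bk},y_{ck})$ with product 1. This gives a torus $\mathcal M$ of flat global solutions, of dimension $3K$. By Lemma 1, every point of $\tau\mathcal M$ is critical. Let $\mathcal T$ be the tangent space of $\mathcal M$ at $\mathbf z_{\rm cap}$. We show that the Hessian is positive definite on $\mathcal T^\perp$.

Fix $\delta\perp\mathcal T$ with $\|\delta\|=1$. Put $\varepsilon=\|J\delta\|$, and assume for now that $\varepsilon\le1$. We write $\approx$ and $\lesssim$ for equality and inequality up to an **additive** error $d^{O(1)}\varepsilon$, with an absolute exponent. All quantities below have size $d^{O(1)}$, so these errors pass through sums and products.

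Regard $\xi_{pk}$ as a function of the node, and set

$$\|\xi\|^2=\sum_{p,k}\mathbb E_j|\xi_{pk}|^2,\qquad\hat\xi^{\,e}_{pk}(\sigma)=\mathbb E_\chi\big[\xi_{pk}(\chi,e)\chi(\sigma)\big].$$

We call the node sets $e=0$ and $e=1$ the two *halves*. Eqn. 3 becomes

$$\beta H=\beta\|\delta_{\rm off}\|^2+2\|\operatorname{Re}\xi\|^2-\operatorname{Re}\sum_k\mathbb E_j\,\xi_{+k}^2. \tag{8}$$

The padding nodes and the coefficients $c_0$ do not contribute to $J\delta$.

**Step 1: decomposition.** For nonzero $i,l,k$, put

$$\Delta^e_{ilk}=(\hat\xi^{\,e}_{ai}+\hat\xi^{\,e}_{bl}+\hat\xi^{\,e}_{ck})(v_i+v_l+v_k).$$

The coefficient of $\phi_i(g_1)\phi_l(g_2)$ in $\delta F_k$ is

$$\tfrac12\big(\Delta^0_{ilk}+\nu_i\nu_l\bar\nu_k^2\,\Delta^1_{ilk}\big)\approx0. \tag{9}$$

For each $\sigma\neq 0$, apply (R1) to $f_p(v_k)=(\hat\xi^{\,0}_{pk}(\sigma),\hat\xi^{\,1}_{pk}(\sigma))$. Since $\xi_{p,-k}=\bar\xi_{pk}$, we may choose the constants at $-\sigma$ to be conjugate to those at $\sigma$. We obtain

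$$\xi_{pk}\approx\mu_{pk}+X_p+\zeta_{pk}+\mathbb I(p=c)\,\eta_k\,\beta/c_k. \tag{10}$$

The four terms are as follows.

- $\mu_{pk}$ is the mode $\sigma=0$, which is constant on each half.
- $X_p$ has the constants $\kappa_p$ as its nonzero modes. It is real and does not depend on $k$, and $X_a+X_b+X_c=0$.
- $\zeta_{pk}$ contains only modes $\sigma\ne0$ with $v_k-\sigma\in U$.
- $\eta_k$ is a scalar that accounts for the exception in (R1). Indeed, $\beta/c_k$ has the single mode $\sigma=v_k$, with coefficients $(1,-\nu_k^2)$.

In $\|X\|$ we count $X_p$ once for each $k$. We also put $\|\eta\|^2=\sum_k|\eta_k|^2$.

**Step 2: $\eta$ is small.** Averaging $\delta F_k$ over all inputs gives

$$\mathbb E_j\Big[\frac{c_k}\beta\Big((d-1)\xi_{ck}+\sum_{l\ne0}(\xi_{al}+\xi_{bl})\Big)\Big]\approx0 .$$

Only the mode $\sigma=v_k$ contributes. The terms $X_p$ cancel, and $\zeta_{ck}$ has no such mode because $0\notin U$. By Eqn. 4, $\zeta_{al}$ and $\zeta_{bl}$ can have this mode only for $l=-k$. Thus $(d-1)|\eta_k|\lesssim\|\zeta_{a,-k}\|+\|\zeta_{b,-k}\|$, and

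$$\|\eta\|\lesssim\sqrt2\,\|\zeta\|/(d-1). \tag{11}$$

**Step 3: the sums $\mu_{ak}+\mu_{bk}+\mu_{ck}$ are small.** Consider the inputs $(g,g)$. The nodes of half 1 have zero pre-activation there, so they do not contribute to $\delta F_k$. On half 0 we have $\mathbf w_a=\mathbf w_b$, so $(\mathbf w_a+\mathbf w_b)^2$ and $4\mathbf w_a\mathbf w_b$ agree to first order.

Let $\gamma=(\delta a_0+\delta b_0)/\beta$ on half 0. For $t\ne0$, the coefficient of $\phi_t(g)$ in $\delta F_k(g,g)$ is

$$\sum_{i+l=t}\Delta^0_{ilk}+\hat\gamma(v_t+v_k)\approx0. \tag{12}$$

Consider a term of this sum in which $i,l,k$ are not all equal, and insert Eqn. 10. Its mode is nonzero, so $\mu$ is absent. The $X_p$ cancel, and $\eta$ is absent because $i+l\ne0$. By Eqn. 4, $\zeta_{ai}$ contributes only if $l=k$, $\zeta_{bl}$ only if $i=k$, and $\zeta_{ck}$ only if $i=l$.

For $t\ne0,2k$, Eqn. 12 therefore reads

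$$-\hat\gamma(v_t+v_k)\approx(\hat\zeta^{\,0}_{a,t-k}+\hat\zeta^{\,0}_{b,t-k})(v_{t-k}-v_k)+\hat\zeta^{\,0}_{ck}(v_k-v_{t/2}),$$

where the first two terms are absent if $t=k$. Each coefficient of $\zeta$ occurs for at most one pair $(t,k)$. By Cauchy–Schwarz and Parseval,

$$\sum_k\sum_{t\ne0,2k}|\hat\gamma(v_t+v_k)|^2\lesssim6\|\zeta\|^2.$$

Now take $t=2k$. Since $d$ is odd, if two of $i,l,k$ are equal then all three are. So Eqn. 12 reads $\Delta^0_{kkk}\approx-\hat\gamma(v_{2k}+v_k)$. Eqn. 9 gives $\Delta^1_{kkk}\approx-\Delta^0_{kkk}$. Using (R3), we conclude that

$$\sum_k\mathbb E_j|\mu_{ak}+\mu_{bk}+\mu_{ck}|^2\approx\sum_k|\hat\gamma(v_{2k}+v_k)|^2\lesssim0.06\,\|\zeta\|^2. \tag{13}$$

**Step 4: a lower bound for $H$.** Suppose $v_k-\sigma$ and $v_k+\sigma$ both lie in $U$. Their sum $-v_k$ also lies in $U$, so $\sigma=0$ by Eqn. 4. Consequently

$$\mathbb E_j[\zeta_{pk}\zeta_{p'k}]=0\quad\text{for all }p,p',\qquad\text{and hence}\qquad\|\operatorname{Re}\zeta\|^2=\tfrac12\|\zeta\|^2 .$$

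Also $\mathbb E_j(\beta/c_k)^2=0$. Eqns. 10, 11 and 13 now give, for large $d$,

$$\Big|\sum_k\mathbb E_j\,\xi_{+k}^2\Big|\lesssim0.06\|\zeta\|^2+2\sqrt3\,\|\eta\|\|\zeta\|\lesssim0.07\|\zeta\|^2 .$$

By (R2) and Cauchy–Schwarz, $|\langle X,\zeta\rangle|\le\|X\|\|\zeta\|/20$. Therefore

$$2\|\operatorname{Re}(X+\zeta)\|^2\ge1.9\|X\|^2+0.9\|\zeta\|^2 .$$

The term $\operatorname{Re}\mu$ is orthogonal to the other terms of $\operatorname{Re}\xi$. By Eqn. 11, including the $\eta$ term changes the last left-hand side by $O(1/d)(\|X\|^2+\|\zeta\|^2)$, up to the additive error. For large $d$, Eqn. 8 yields

$$\tfrac12A^2\lesssim\beta H,\qquad\text{where } A^2=\beta\|\delta_{\rm off}\|^2+\|\operatorname{Re}\mu\|^2+\|X\|^2+\|\zeta\|^2. \tag{14}$$

**Step 5: the remaining phases.** Let $\delta'$ be the perturbation with $\xi=\mathrm i\operatorname{Im}\mu$ and $\delta'_{\rm off}=0$. Then $\|\delta-\delta'\|$ is at most $d^{O(1)}(A+\varepsilon)$, and hence so is $\|J\delta'\|$.

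Fix $k$, and let $x_p^e$ be the value of $\operatorname{Im}\mu_{pk}$ on half $e$. Consider the coefficients of $\phi_k(g_1+g_2)$, $\phi_{2k}(g_1)$ and $\phi_{2k}(g_2)$ in $(J\delta')_k$. Up to fixed nonzero factors, they are

$$\sum_p(x^0_p+x^1_p),\qquad2(x^0_a-x^1_a)+(x^0_c-x^1_c),\qquad2(x^0_b-x^1_b)+(x^0_c-x^1_c).$$

Their common kernel is given by $\sum_px_p^0=0$ and $x^1-x^0\in\mathbb R(1,1,-2)$. This is exactly the part of $\mathcal T$ at frequency $k$. So $\operatorname{dist}(\delta',\mathcal T)\le d^{O(1)}\|J\delta'\|$. Since $\operatorname{dist}(\delta,\mathcal T)=1$, we obtain

$$1\le d^{O(1)}(A+\varepsilon). \tag{15}$$

**Step 6: conclusion.** By Eqns. 14 and 15, there is an absolute constant $C'$ such that $H(\delta)>0$ whenever $\varepsilon\le d^{-C'}$.

For any larger $\varepsilon$, including $\varepsilon>1$, the quadratic term in Lemma 1 is at least $\tau^6d^{-2C'}-\lambda d^2\tau^2$. If $\lambda\le d^{-C_1}$ with $C_1$ large, then the larger root of Eqn. 2 exists and satisfies $\tau^3\ge1/4$, and this lower bound is positive.

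The Hessian is thus positive definite in the directions normal to the critical manifold $\tau\mathcal M$. This holds at $\tau\mathbf z_{\rm cap}$ and, by continuity, nearby. By the Morse–Bott lemma, $\tau\mathbf z_{\rm cap}$ is a local minimum, and all nearby critical points lie on $\tau\mathcal M$.

For a real-analytic function, local minima are Lyapunov stable under gradient flow (Absil & Kurdyka, 2006), and bounded trajectories converge to critical points (Łojasiewicz's theorem). Trajectories that start close enough therefore converge to a point of $\tau\mathcal M$. ∎

## E Construction of Rigid Caps (Proof)

We prove Theorem 3. Throughout, $n$ is a large power of 3, and implied constants are absolute.

### E.1 Geometry of two paraboloids

Equip the plane $\Pi=\mathbb F_n^2$ with a symmetric bilinear form for which $N(x)=\langle x,x\rangle$ vanishes only at $0$. A *circle* $N(x-x_0)=\varrho$ has $n+1$ points if $\varrho\ne0$, and one point otherwise. Two distinct curves, each a line or a circle, share at most two points.

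Put $V=\Pi\times\mathbb F_n$, $\hat x=(x,N(x))$ and $P=\{\pm\hat x:x\in\Pi\}$. For $w=(u,t)$, expansion in characteristic 3 gives

$$\hat x+\hat y=w\iff y=u-x\ \text{ and }\ N(x+u)=-t-N(u), \tag{16}$$

$$\hat x-\hat y=w\iff y=x-u\ \text{ and }\ 2\langle x,u\rangle=t+N(u). \tag{17}$$

In particular, each $w\ne0$ has at most $4(n+1)$ ordered representations as a sum of two elements of $P$. We use three types of *families* of pairs $(x,y)$.

- **Type I:** the solutions of Eqn. 16 for $w\notin P$. Both points run over one circle, which has $n+1$ points, avoids the origin, and determines $w$.
- **Type II:** the solutions of Eqn. 17 for $w\notin P$ with $u\ne0$. Each point runs over a line that is perpendicular to $u$ and avoids the origin.
- **Type III:** the solutions of Eqn. 17 for $w=\hat x_0\ne0$. These are the pairs $(x_0+y,y)$ with $y\perp x_0$.

The $n+1$ lines through the origin split into perpendicular pairs. Choose one line from each pair, and let $W$ be the union of the chosen lines without the origin. Then $|W|=(n^2-1)/2$. Set

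$$U=\{\pm\hat x:x\in W\}.$$

This is a symmetric cap. Indeed, $\hat x+\hat y+\hat z=0$ forces $x=y=z$ by Eqn. 16. The relation $\hat x+\hat y-\hat z=0$ forces $x\perp y$, which cannot happen in $W$.

Now fix $\sigma=(u,t)\ne0$. Call $v\in P$ *good* if $\sigma-v\notin P$. Call it *regular* if it is good and its $\Pi$-component is not in $\mathbb F_nu$. For either sign, the points $x$ for which $\pm\hat x$ is not good lie on one circle and, if $u\ne0$, on one line perpendicular to $u$. For the plus sign, this circle is the one that Eqn. 16 assigns to $\sigma$. Hence:

> **(G1)** In a type I family with $w\ne\sigma$, all but $O(1)$ pairs have both $\hat x$ and $\hat y$ regular.

Suppose also that $t\ne N(u)$. A *triple* is a solution $(x_a,x_b,x_c)$ of $\hat x_a+\hat x_b-\hat x_c=\sigma$. Equivalently,

$$x_c=x_a+x_b-u,\qquad\langle x_a-u,x_b-u\rangle=t-N(u)\ne0. \tag{18}$$

Call a point regular in position $a$, $b$ or $c$ if the corresponding element $\hat x_a$, $\hat x_b$ or $-\hat x_c$ is regular.

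> **(G2)** The triples through a regular point form a family of type I or II whose $w$ has nonzero $\Pi$-component. All but $O(1)$ of these triples have three regular points.

For position $c$ this follows from (G1). For position $a$, the other two points run over lines that are perpendicular to $u-x_a\notin\mathbb F_nu$ and avoid the origin. These lines differ from $\mathbb F_nu$ and from the exceptional lines perpendicular to $u$. Position $b$ is symmetric.

Let $\Omega$ denote an all-ones matrix.

> **(G3)** Fix two positions. Let $B$ be the 0/1 matrix, indexed by the regular points of these positions, that records which pairs lie in a triple of regular points. Then $\|B-\Omega/n\|=O(\sqrt n)$.

To see this, let $I$ be the line–point incidence matrix of $\Pi$. It satisfies $I^\top I=n\,\mathrm{Id}+\Omega$, so $\|I-\Omega/n\|=\sqrt n$.

By Eqn. 18, distinct points $x_a\ne u$ give distinct lines for $x_b$. If $x_a-u=\alpha y$ with $\alpha\in\mathbb F_n^\times$, then the line for $x_c$ is

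$$\langle y,x_c-u\rangle=(t-N(u))/\alpha+\alpha N(y).$$

So any line for $x_c$ arises from at most two points $x_a$. The same holds with $a$ and $b$ exchanged. If we ignore the regularity of the third point, $B$ is thus a submatrix of $I$ with each row repeated at most twice. By (G2), imposing that regularity changes $O(1)$ entries in each row and column. This proves (G3).

### E.2 Random choices

Let $L$ be a large absolute constant, and set

$$D=L\log n,\qquad\rho=12\sqrt{D/n}.$$

In *stage 1*, choose the line from each perpendicular pair uniformly and independently. Also give each point of $\Pi$ an independent uniform color $(p,e)\in\{a,b,c\}\times\{\pm1\}$. Let $W_\alpha$ be the set of points of $W$ with color $\alpha$.

In *stage 2*, keep each point of $W$ independently with probability $\rho$. Let $R$ be the kept set, and let $R_\alpha=R\cap W_\alpha$.

**Lemma 3 (Pseudorandomness).** *With probability $1-o(1)$, all of the following hold.*

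1. *$|R_\alpha|=(1+o(1))\rho n^2/12$ for every color $\alpha$.*
2. *Let $\alpha\ne\alpha'$ be colors. Every family of type I or II, and every family of type III with $x_0\notin W$, has at least $0.95D$ pairs in $R_\alpha\times R_{\alpha'}$. A family of type I or II whose $w$ has nonzero $\Pi$-component has at most $1.05D$ such pairs.*
3. *Take any $\sigma$ with $t\ne N(u)$ and any signs $e_a,e_b,e_c$. Let $Y_p$ be the set of points of $R_{(p,e_p)}$ that are regular in position $p$. Let $\mathcal H$ be the set of triples in $Y_a\times Y_b\times Y_c$. For any two positions, the 0/1 matrix $M$ of pairs covered by $\mathcal H$ satisfies $\|M-\frac{\rho}{12n}\Omega\|\le D/10$.*

*Proof.* Part 1 follows from Chernoff's bound.

*Part 2.* In a family of type I or II, all but $O(1)$ pairs consist of two distinct points that are not perpendicular. If $w$ has nonzero $\Pi$-component, all but $O(1)$ of these pairs are also non-parallel. Such a pair lies in $W_\alpha\times W_{\alpha'}$ with probability $1/144$. If the $\Pi$-component is zero, then $y=-x$ and the probability is $1/72$.

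The number of pairs in $W_\alpha\times W_{\alpha'}$ depends on $O(n)$ independent choices, and each choice changes it by $O(1)$. By the bounded differences inequality, it is within $O(\sqrt{n\log n})$ of its mean, except with probability $n^{-10}$.

For type III, condition on $W$. If $x_0\notin W$, exactly $(n-1)/2$ pairs lie in $W\times W$. The same inequality, applied to the colors, gives $(1+o(1))n/72$ pairs in $W_\alpha\times W_{\alpha'}$.

In every case these pairs are disjoint, because the colors differ and either point determines the pair. After stage 2 the count is therefore binomial, with mean $(1+o(1))D$ or $(2+o(1))D$. For large $L$, Chernoff's bound gives failure probability at most $n^{-10}$. There are $O(n^3)$ families.

*Part 3.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). It concerns independent mean-zero $d_1\times d_2$ matrices $Z_i$ with $\|Z_i\|\le b$. If both $\|\sum\mathbb EZ_iZ_i^\top\|$ and $\|\sum\mathbb EZ_i^\top Z_i\|$ are at most $v$, then

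$$\Pr\Big(\big\|\textstyle\sum Z_i\big\|\ge y\Big)\le(d_1+d_2)\exp\Big(\frac{-y^2/2}{v+by/3}\Big).$$

Write $B=\sum_xB_x$ according to the third point $x$ of the triple. Each $B_x$ is a partial permutation matrix. Let $\alpha$ be the color of the third position, and put $B'=\sum_{x\in W_\alpha}B_x$, so that $\mathbb EB'=B/12$.

Group the terms of $B'$ by perpendicular pairs of lines. This gives $O(n)$ independent matrices. By (G2), each has at most four nonzero entries in any row or column, so its norm is at most 4. Bernstein's inequality and (G3) give, except with probability $n^{-10}$,

$$\|B'-\Omega/(12n)\|=O(\sqrt{n\log n}).$$

Next expose stage 2 for the colors of the rows and the columns, and let $B''$ be the resulting submatrix of $B'$. By Chernoff's bound, all its row and column sums are at most $2\rho n$, except with probability $n^{-10}$.

Finally expose stage 2 for the color $\alpha$. The matrix $M$ is a sum of independently selected partial permutation matrices, with mean $\rho B''$. Bernstein's inequality applies with $b=1$ and $v=2\rho^2n=288D$. Except with probability $n^{-10}$,

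$$\Big\|M-\frac\rho{12n}\Omega\Big\|=O\big(\sqrt{D\log n}+\log n+\rho\sqrt{n\log n}\big)=O(D/\sqrt L).$$

Choose $L$ large, and take a union bound over the $O(n^3)$ cases. ∎

Fix an outcome as in Lemma 3. For large $C_0$, the hypothesis of Theorem 3 gives $|R|\le K\le|W|$. Choose any $R'$ with $R\subset R'\subset W$ and $|R'|=K$, and set $S=\{\pm\hat x:x\in R'\}$.

Define $\nu(\hat x)$ from the color of $x$:

| Color of $x$ | $(a,e)$ | $(b,e)$ | $(c,+1)$ | $(c,-1)$ |
|---|---|---|---|---|
| $\nu(\hat x)$ | $e$ | $e$ | $1$ | $\mathrm i$ |

Extend by $\nu(-\hat x)=\bar\nu(\hat x)$. For every triple in $\mathcal H$, the elements $(\hat x_a,\hat x_b,-\hat x_c)$ then have $\theta=e_ae_be_c$.

### E.3 Verification of (R1)

Let $\sigma=(u,t)$ and $f_p$ be as in (R1). In this subsection, $\approx$ means equality up to $O(n)\varepsilon$, which is at most $|V|\varepsilon$ for large $n$.

Replacing $\sigma$ by $-\sigma$ and $f_p(v)$ by $\overline{f_p(-v)}$ preserves both the hypothesis and the conclusion. Since $t=N(u)$ and $-t=N(u)$ together force $\sigma=0$, we may assume $t\ne N(u)$.

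**Step 1: the core.** Fix signs $e_a,e_b,e_c$. By Lemma 3 and (G2), every point of $Y_p$ lies in between $0.9D$ and $1.1D$ triples of $\mathcal H$.

On $Y_p$, write the scalar function $(1,e_ae_be_c)\cdot f_p$ as a constant plus a mean-zero function $g_p$. Let $g_0$ be the sum of the three constants, and let $\|g\|^2=\sum_p\sum_{x\in Y_p}|g_p(x)|^2$. Expand the square below. Its cross terms are bounded using Lemma 3(3) and the degree bounds:

$$
\begin{aligned}
|\mathcal H|\varepsilon^2&\ge\sum_{\mathcal H}|g_a(x_a)+g_b(x_b)+g_c(x_c)+g_0|^2\\
&\ge(0.9-0.2)D\|g\|^2+|\mathcal H||g_0|^2-0.1D\Big(\|g\|^2+|g_0|^2\sum_p|Y_p|\Big)\\
&\ge0.6D\|g\|^2+\tfrac23|\mathcal H||g_0|^2 .
\end{aligned}
$$

Since $0<|\mathcal H|\le1.1Dn^2$, we get $g_p\approx0$ and $g_0\approx0$.

For fixed $p$ and $e_p$, both values of $e_ae_be_c$ occur. So on $Y_p$ the vector $f_p$ itself is approximately a constant $(\kappa^0_p(e_p),\kappa_p^1(e_p))$. These constants satisfy

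$$\sum_p\kappa^0_p(e_p)+e_ae_be_c\sum_p\kappa^1_p(e_p)\approx0\qquad\text{on }\{\pm1\}^3 .$$

The first term involves only multilinear monomials of degree at most 1. The second involves only those of degree at least 2. So each term is approximately zero. Hence there are $\kappa_p\in\mathbb C^2$ with sum zero such that $f_p\approx\kappa_p$ on $Y_p$, for both values of $e_p$.

The remaining steps use the following rule. Suppose $v$ occupies position $p$ in two equations with opposite values of $\theta$. Suppose also that the other entries of both equations are already known to be approximately equal to their constants. Then $f_p(v)\approx\kappa_p$.

**Step 2: good elements.** Let $v\in S$ be good. By (G1) and Lemma 3(2), the type I family of $\sigma-v$ contains a regular pair from $R$ in any two distinct colors.

Pairs with colors $(a,\pm1)$ and $(b,+1)$ give $f_c(v)\approx\kappa_c$. This holds for every good $v\in S$. Next put a point of color $(b,\pm1)$ in position $b$, and a point of color $(a,+1)$ in position $c$. This gives $f_a(v)\approx\kappa_a$. Symmetrically, $f_b(v)\approx\kappa_b$.

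**Step 3: the case $\sigma-v=\pm\hat x_0$ with $x_0\notin W\cup\{0\}$.** The $\Pi$-component $u\mp x_0$ of $v$ lies in $W$, so $u\notin\mathbb F_nx_0$. The type III family of $x_0$ gives representations

$$\sigma-v=\pm\big(\widehat{x_0+y}-\hat y\big).$$

Its two lines are perpendicular to $x_0$, and therefore not to $u$. So all but $O(1)$ of these representations consist of good elements.

Whichever position $v$ occupies, one of the positions $a,b$ remains. Put the first summand there, with color $(a,\pm1)$, and take the second summand of color $(b,+1)$. Both choices exist by Lemma 3(2), and they give opposite values of $\theta$. Hence $f_p(v)\approx\kappa_p$ for all $p$.

**Step 4: the case $v=\sigma$.** Only $O(n)$ elements of $P$ fail to be good. By Lemma 3(1), each color therefore contains a point $x\in R$ with both $\pm\hat x$ good. Use $\hat x$ and $-\hat x$ as the other two entries.

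If $v$ is in position $a$ or $b$, then $\theta=\nu(\sigma)\nu(\hat x)^3$, and the colors $(a,\pm1)$ give opposite values. If $v$ is in position $c$, then $\theta=\bar\nu(\sigma)^2$. This gives the weaker conclusion that (R1) allows.

Steps 2–4 cover every $v\in S$ that is not $\sigma$-free. This proves (R1).

### E.4 Verification of (R2) and (R3)

Each $\sigma$-free element gives a representation of $\sigma$ as a sum of two elements of $P$. There are at most $4(n+1)=o(d)$ of these, which proves (R2).

So far the labelling has played no role. Choose a uniformly random bijection $k\mapsto v_k$ onto $S$, subject to $v_{-k}=-v_k$. Since $3\nmid d$, we have $2k\ne\pm k$. Therefore $v_k+v_{2k}\notin U\cup\{0\}$.

Suppose some $w$ equals $v_k+v_{2k}$ for 42 values of $k$. The set $\{\pm k,\pm2k\}$ meets the corresponding set of at most five other frequencies. So we can select seven of these values whose sets are pairwise disjoint. For a fixed $w\neq0$ and seven such frequencies, the probability that all seven sums equal $w$ is at most $\big(4(n+1)/(d-27)^2\big)^7$. The union bound gives total probability

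$$O\big(n^3d^7(n/d^2)^7\big)=O(n^{10}/d^7)=o(1),$$

because $d\ge n^{3/2}$. Fix a labelling in which no $w$ occurs more than 41 times.

By Lemma 3(2), every $w\notin U\cup\{0\}$ has at least $0.95D$ representations as $v_t+v_k$. For large $n$ we have $0.95D\ge101\cdot41$, and (R3) follows. This completes the proof of Theorem 3. ∎

### E.5 The main theorem

**Proof of Theorem 5 and Corollary 1.** Write $q=2n^3$ with $n=3^s$. The lower bound on $q$ says that $d\le n^2$. For large $C$, the upper bound gives $d\ge C_0n^{3/2}\sqrt{\log n}$ and $n^3\le d^2$. Theorem 3, Lemma 2 and Theorem 4 then give Theorem 5.

After enlarging $C$ if necessary, the ratio between the two endpoints of the range of $q$ exceeds 27 once $d$ is sufficiently large. For such $d$, the range contains an admissible $q\ge d^2/(27C\log d)$. A flat solution has $m=q$, which gives the lower bound in Corollary 1; that corollary is to be read for these sufficiently large $d$. The upper bound is Theorem 1. ∎
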